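\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Xp}{\hat{\mathbf{X}}_p}
\newcommand{\Yq}{\hat{\mathbf{Y}}_q}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OQ}{O_N(\mathbb{Q})}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\title{Information Loss in the PCA of Quantized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study principal component analysis (PCA) with the sample covariance matrix as a system with a quantizer at each end. For $n\ge N$ real-valued Gaussian samples of dimension $N$, Geiger and Kubin showed that discarding the rotation matrix destroys a fraction $\frac{N-1}{2n}$ of the information. We determine how far this loss can be reduced if the input has $B$ and the output has $B'$ fractional bits. For fixed $n\ge N\ge2$, and for data with finite differential entropy and a finite logarithmic moment, the loss is $\max\{0,nNB-MB'\}+O(1)$ bits, where $M=nN-\frac{N(N-1)}{2}$. It thus stays bounded if and only if $B'\ge\frac{2n}{2n-N+1}B-O(1)$. We also treat $n<N$. For Gaussian data beyond the threshold, and for a PCA whose output depends only on the Gram matrix, we identify the limit of the loss. The main tool is a count of the pairs of integer matrices which are almost rotations of each other.
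\end{abstract}

\section{Introduction}\label{sec:intro}
Principal component analysis (PCA) rotates a data set so that its coordinates become uncorrelated. When the rotation is computed from the data and then discarded, the operation cannot be undone. Geiger and Kubin~\cite{GK} measured this effect by the relative information loss, a quantity closely tied to R\'enyi's information dimension~\cite{Renyi} and developed further in~\cite{GK2}. For $n\ge N$ independent Gaussian samples in $\RR^N$, collected in a matrix $\X$, they found
\begin{equation}\label{eq:GK}
 l(\X\to\Y)=\frac{N-1}{2n},
\end{equation}
so that the absolute loss is infinite. For $n<N$ they gave a heuristic derivation of the value $\frac{2N-n-1}{2N}$. The cause is that the output $\Y$ has only $M<nN$ degrees of freedom.

In~\cite{GK} the PCA acts on real numbers, and a quantizer serves only to measure information. Here we let the PCA act on the quantized data, as it does in a computer. With input resolution $1/p$ and output resolution $1/q$, the input holds about $nN\log p$ bits and the output at most about $M\log q$ bits. At least the difference must be lost. We ask whether additional output digits can make up for the missing dimensions, and at what rate.

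For fixed $n\ge N$ and data with finite differential entropy and a finite logarithmic moment, we show that the rate is the best conceivable one. The loss is
\begin{equation}\label{eq:intro}
 \max\{0,\;nN\log p-M\log q\}+O(1)
\end{equation}
uniformly in $p$ and $q$. The choice $q=p$ reproduces~\eqref{eq:GK}. An output word which is longer by the fraction $\frac{N-1}{2n-N+1}$ reduces the loss to a bounded number of bits, although the rotation is never stored, and no smaller fraction does so. For $n\le N-2$, in contrast, a fraction $\frac{N-n-1}{N}$ of the information is lost even if the output is exact.

That a discrete alphabet helps to invert a system is well known. Examples are the blind separation of finite-alphabet signals~\cite{Talwar} and the recovery of integer vectors from few high-precision measurements with a known random matrix~\cite{GZ}. In our problem the rotation is unknown and depends on the data, and the alphabet grows while $n$ is fixed. What we need is a bound on how often two configurations of lattice points are \emph{almost} congruent. The closest result we know of concerns exact congruence: answering a question from~\cite{GILP}, Bourgain and Demeter~\cite[Thm.~3.2]{BD} showed that $[0,R]^3\cap\ZZ^3$ contains at least $c_\delta R^{9-\delta}$ non-congruent tetrahedra for every $\delta>0$. Exact congruences are also related to rational points on flag varieties, which are counted in~\cite{FMT}. Our estimate removes the $\delta$. Its main point, however, is that it holds for approximate congruence up to the largest possible tolerance.

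The proof combines ideas from several sources. Integration over the rotation group is used in~\cite{GILP}. Lattice point counts along expanding orbits are central to~\cite{EMM}, and Diophantine problems on a sphere are translated to an indefinite orthogonal group in~\cite{KMe}. We also use Margulis' thickening argument (cf.~\cite{KM}) and classical reduction theory~\cite{Borel}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:count} contains the counting theorem, which Section~\ref{sec:toy} illustrates in the plane. We evaluate the loss in Section~\ref{sec:loss}. The bounded remainder is identified for Gaussian data in Section~\ref{sec:limit}, and Section~\ref{sec:disc} discusses what is left open.

\section{Information Loss at Finite Resolution -- A Quick Overview}\label{sec:model}
Throughout, $N\ge2$ and $n\ge1$ are fixed. Logarithms are binary, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $[t]^+=\max\{t,0\}$. Unless a subscript indicates otherwise, the constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $N$, $n$, and the distribution of the data. We write $\mu$ for the Haar probability measure on the orthogonal group $O_N(\RR)$, whose elements we call rotations. With $k=\min\{n,N\}$ we put
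\begin{equation}
 M=nk-\frac{k(k-1)}{2},\qquad D=nN-M .
\end{equation}
Note that $D=\frac{N(N-1)}2$ for $n\ge N-1$, and that $M-D$ has the same sign as $n-(N-1)$.

\begin{definition}[PCA of Quantized Data]\label{def:model}
Let $\X$ be a random $N\times n$ matrix, let $p\ge4$ and $q\ge1$ be integers, and let $\Xp=\lfloor p\X\rfloor/p$ (element-wise). Let $\W$ be an orthogonal matrix of eigenvectors of $\frac1n\Xp\Xp^T$, ordered by non-increasing eigenvalues and chosen as a function of $\Xp$. We set
\begin{equation}
 \Y=\W^T\Xp,\qquad \Yq=\lfloor q\Y\rfloor/q,
\end{equation}
and $\hat{\Y}_\infty=\Y$. The \emph{information loss} is
\begin{equation}
 L(p,q)=H(\Xp|\Yq).
\end{equation}
\end{definition}

The numbers $M$ and $D$ are the dimensions of the output and of a generic orbit of the rotation group. We use this in the following form.

\begin{lem}\label{lem:dim}
Let $0<\eps\le R$.
\begin{enumerate}
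\item[(a)] The $N\times n$ matrices of norm at most $R$ whose first $k$ rows are orthogonal and whose other rows vanish can be covered by $O((R/\eps)^M)$ sets of diameter $\eps$.
\item[(b)] If $Z\in\RR^{N\times n}$ and $\|Z\|\le R$, then
$\mu\{h:\|hZ-Z\|\le\eps\}\gtrsim(\eps/R)^D$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
In (a), the first $k$ rows form a matrix $R\,\mathrm{diag}(\sigma)V$, where $\sigma\in[0,1]^k$ and $V\in\RR^{k\times n}$ has orthonormal rows. Such $V$ form a compact manifold of dimension $M-k$, and $(\sigma,V)\mapsto\mathrm{diag}(\sigma)V$ is Lipschitz.

For (b), choose $U\in\RR^{N\times k}$ with orthonormal columns such that $Z=UU^TZ$. Then $\|hZ-Z\|\le R\|hU-U\|$. The matrix $hU$ is uniformly distributed on the compact manifold of orthonormal $k$-frames in $\RR^N$, which has dimension $Nk-\frac{k(k+1)}2=D$.
\end{IEEEproof}

\section{Integer Matrices which are almost Rotations of each other}\label{sec:count}
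Call two integer $N\times n$ matrices $Z,Z'$ \emph{$\eps$-congruent} if $\|gZ-Z'\|\le\eps$ for some $g\in O_N(\RR)$. Let $\PP(R,\eps)$ be the set of ordered $\eps$-congruent pairs $(Z,Z')$ with $\|Z\|\le R$. The $\eps$-neighborhood of a typical orbit has volume of the order
\begin{equation}
 \theta=R^D\eps^M .
\end{equation}
If the lattice behaved like a random set, a matrix would therefore have about $1+\theta$ partners. On average, the lattice does no worse unless $n=N-1$.

\begin{thm}\label{thm:count}
Let $R\ge2$ and $1/R\le\eps\le R$.
\begin{enumerate}
\item[(a)] If $n\ne N-1$, then
\begin{equation}
 |\PP(R,\eps)|\lesssim R^{nN}(1+\theta).
\end{equation}
If $n=N-1$, this holds with an additional factor $\log R$.
\item[(b)] Let $n\ge N$. For every integer $J\ge0$ there are a finite set $F_J\subset\OQ$ and a number $\eps_J>0$ with the following property. If $\theta\le1$ and $\eps\le\eps_J$, then all but
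\begin{equation}
 O\big(R^{nN}(\theta^{1/N}+2^{-J})\big)
\end{equation}
pairs in $\PP(R,\eps)$ satisfy $Z'=g_0Z$ for some $g_0\in F_J$. The implied constant does not depend on $J$.
\end{enumerate}
\end{thm}

For the proof we attach a lattice to every rotation. Write the points of $\RR^{2N}$ as $(u,v)=(x+x',x-x')$ with $x,x'\in\RR^N$. For $g\in O_N(\RR)$ and $\tau\ge1$ define
\begin{align}
 \kappa_g(x+x',x-x')&=(gx+x',gx-x'),\\
 a_\tau(u,v)&=(u/\tau,\tau v),\\
 \Lambda_g&=a_\tau\kappa_g\ZZ^{2N}.
\end{align}
Both maps preserve the quadratic form $u^Tv=\|x\|^2-\|x'\|^2$, and $\kappa_g$ also preserves the Euclidean norm.

The $i$-th successive minimum $\lambda_i$ of a lattice is the least radius of a closed ball about the origin which contains $i$ linearly independent lattice vectors. The \emph{type} of a lattice in $\RR^{2N}$ is the integer vector $j=(j_1,\dots,j_N)$ with
\begin{equation}
 j_i=\big[\lfloor\log(1/\lambda_i)\rfloor\big]^+ .
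\end{equation}
Since $\lambda_1(\Lambda_g)\ge1/\tau$, the type of $\Lambda_g$ satisfies
\begin{equation}\label{eq:range}
 \log\tau\ge j_1\ge\dots\ge j_N\ge0 .
\end{equation}

\begin{lem}\label{lem:lattice}
The following bounds hold uniformly in $\tau\ge1$.
\begin{enumerate}
\item[(a)] If $\Lambda_g$ has type $j$ and $r\ge0$, then $\Lambda_g$ contains $O(2^{2Nr+\sum_i[j_i-r]^+})$ points of norm at most $5\cdot2^r$.
\item[(b)] $\mu\{g:\Lambda_g\text{ has type }j\}\lesssim2^{-\sum_i2(N-i)j_i}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:lattice}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:count}]
Put $\tau=\sqrt{R/\eps}$ and $\rho=\sqrt{R\eps}$. Then $T=\log\tau$ and $r=\log\rho$ are non-negative.

\emph{Step 1: Integration over the rotations.} For $(Z,Z')\in\PP(R,\eps)$ let
\begin{equation}
 \mathcal G(Z,Z')=\{g:\|gZ-Z'\|\le2\eps\}.
\end{equation}
If $\|g_1Z-Z'\|\le\eps$, this set contains $g_1h$ whenever $\|hZ-Z\|\le\eps$. By Lemma~\ref{lem:dim}(b) its measure is $\gtrsim(\eps/R)^D$.

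Let $C(g)$ be the number of pairs $x,x'\in\ZZ^N$ with $\|x\|\le R$ and $\|gx-x'\|\le2\eps$. Looking at one column at a time, we see that a given $g$ lies in $\mathcal G(Z,Z')$ for at most $C(g)^n$ pairs. For a Borel set $\mathcal B\subseteq O_N(\RR)$, let $\PP_{\mathcal B}$ consist of the pairs with $\mathcal G(Z,Z')\subseteq\mathcal B$. Then
\begin{equation}\label{eq:integral}
 |\PP_{\mathcal B}|\lesssim(R/\eps)^D\int_{\mathcal B}C(g)^n\,d\mu(g).
\end{equation}

\emph{Step 2: Decomposition by type.} A pair counted by $C(g)$ has $\|gx+x'\|\le4R$. It thus yields the point $((gx+x')/\tau,\tau(gx-x'))$ of $\Lambda_g$, whose two parts have norms at most $4\rho$ and $2\rho$. Distinct pairs yield distinct points. We insert both parts of Lemma~\ref{lem:lattice} into~\eqref{eq:integral} and use $(R/\eps)^D\rho^{2nN}=R^{nN}\theta$ to get
\begin{align}
 |\PP_{\mathcal B}|&\lesssim R^{nN}\theta\sum_j2^{\Phi(j)},\label{eq:sum}\\
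 \Phi(j)&=\sum_{i=1}^N\big(n[j_i-r]^+-2(N-i)j_i\big),
\end{align}
where $j$ runs over the types occurring in $\mathcal B$. The identity
\begin{equation}
 \sum_i2(N-i)j_i=(N-1)\sum_ij_i+\sum_{i<l}(j_i-j_l)
\end{equation}
shows, with $\phi(s)=n[s-r]^+-(N-1)s$, that
\begin{equation}\label{eq:Phi}
 \Phi(j)\le-(j_1-j_N)+\sum_i\phi(j_i).
\end{equation}
Moreover, for every $s$,
\begin{equation}\label{eq:fiber}
 \sum_{j:\,j_N=s}2^{-(j_1-j_N)}\le\sum_{d\ge0}(d+1)^{N-2}2^{-d}\lesssim1 .
\end{equation}

\emph{Step 3: The case $n<N$.} Take $\mathcal B=O_N(\RR)$. If $n\le N-2$, then $\phi(s)\le-s$ for $s\ge0$, so the sum in~\eqref{eq:sum} is $O(1)$. If $n=N-1$, then $\phi(s)\le0$, and by~\eqref{eq:range} the sum is $O(1+T)=O(\log R)$. This proves (a) in these cases.

\emph{Step 4: The case $n\ge N$.} Now $2D=N(N-1)$, and $\theta=\tau^{2D}(\rho/\tau)^{nN}$ gives
\begin{equation}
 n(T-r)-(N-1)T=\tfrac1N\log\tfrac1\theta\le b:=\tfrac1N\big[\log\tfrac1\theta\big]^+ .
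\end{equation}
For $0\le s\le T$ it follows that
\begin{equation}
 n(s-r)-(N-1)s\le b-(n-N+1)(T-s),
\end{equation}
and hence
\begin{equation}
 \phi(s)\le\max\{-s,\;b-(T-s)\}\le b .
\end{equation}
In~\eqref{eq:Phi} we use the first of these bounds for $j_N$ and the second for the other coordinates. As $\theta2^{Nb}=\max\{1,\theta\}$,
\begin{equation}
 \theta2^{\Phi(j)}\le\max\{1,\theta\}\,\frac{2^{-b-j_N}+2^{-(T-j_N)}}{2^{j_1-j_N}} .
\end{equation}
Let $\mathcal B=\{g:j_N(\Lambda_g)\le T-J\}$. Summing over $0\le j_N\le T-J$ with the help of~\eqref{eq:fiber} yields
\begin{equation}\label{eq:final}
 |\PP_{\mathcal B}|\lesssim R^{nN}\max\{1,\theta\}\,(2^{-b}+2^{-J}).
\end{equation}
For $J=0$ we have $\mathcal B=O_N(\RR)$, which completes the proof of~(a).

\emph{Step 5: The remaining pairs are exactly congruent.} If $\theta\le1$, then $2^{-b}=\theta^{1/N}$, so~\eqref{eq:final} is the bound claimed in (b). Consider a pair outside $\PP_{\mathcal B}$. There is a $g$ with $\|gZ-Z'\|\le2\eps$ and $j_N(\Lambda_g)>T-J$. For small $\eps_J$ we have $T\ge J$, and thus $\lambda_N(\Lambda_g)\le2^J/\tau$.

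Consequently there are $N$ linearly independent vectors $(x_i,x_i')\in\frac12\ZZ^{2N}$ with
\begin{equation}
 \|x_i\|,\|x_i'\|\le2^J,\qquad\|gx_i-x_i'\|\le2^J\eps/R .
\end{equation}
The square matrices $A=[x_1,\dots,x_N]$ and $A'=[x_1',\dots,x_N']$ belong to a finite set depending only on $J$. The entries of $A^TA-A'^TA'$ lie in $\frac14\ZZ$ and are $O_J(\eps)$, so they vanish if $\eps_J$ is small. Then $A$ and $A'$ have the same kernel, which is trivial by linear independence.

Therefore $g_0=A'A^{-1}$ is orthogonal and lies in a finite set $F_J\subset\OQ$. From $g-g_0=(gA-A')A^{-1}$ we get $\|g-g_0\|=O_J(\eps/R)$, and so $\|g_0Z-Z'\|=O_J(\eps)$. The entries of $g_0Z-Z'$ are rational with denominators bounded in terms of $J$. For small $\eps_J$ they must be zero.
\end{IEEEproof}

\begin{cor}\label{cor:pack}
Let $n\ne N-1$, $R\ge2$, and $1/R\le\eps\le R$. The largest set of integer $N\times n$ matrices of norm at most $R$, no two of which are $\eps$-congruent, has size
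$\asymp\min\{R^{nN},(R/\eps)^M\}$.
\end{cor}
\begin{IEEEproof}
Every matrix can be rotated into the set of Lemma~\ref{lem:dim}(a), which gives the upper bound. By Tur\'an's theorem, a graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$. For the graph of $\eps$-congruences, $v\asymp R^{nN}$ and $v+2e\le|\PP(R,\eps)|$. It remains to note that $R^{nN}/\theta=(R/\eps)^M$.
\end{IEEEproof}

The same argument applies to the non-singular $3\times3$ matrices with entries in $[0,R]$. A tetrahedron has 24 vertex orderings, so $[0,R]^3\cap\ZZ^3$ contains $\gtrsim R^9$ non-congruent tetrahedra. This is the improvement of~\cite[Thm.~3.2]{BD} mentioned in the introduction.

\section{Toy Examples in the Plane}\label{sec:toy}
Take first $N=2$ and $n=1$, so that $\Y=[\pm\|\Xp\|,0]^T$. For real-valued data, half of the information is lost~\cite{GK}. For quantized data the exact output reveals a circle, and a circle carries few lattice points. Still, the loss is not bounded. Let $\X$ be uniform on the unit square, so that $H(\Xp)=2\log p$. By Landau's theorem~\cite{Landau}, only $O(t/\sqrt{\log t})$ integers below $t$ are sums of two squares. Hence
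\begin{equation}\label{eq:landau}
 L(p,\infty)\ge\tfrac12\log\log p-O(1).
\end{equation}
The special role of $n=N-1$ is therefore not an artifact of our proof.

Now take $N=n=2$. Three output numbers have to carry four input numbers. Here $\theta=R\eps^3$, and Theorem~\ref{thm:count}(a) says that a matrix has boundedly many partners on average if $\eps\le R^{-1/3}$. With $R\asymp p$ and $\eps\asymp p/q$ this corresponds to $q\asymp p^{4/3}$. Some partners survive at every resolution. Besides the signed permutations of the rows, the rotation
\begin{equation}
 \frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}
\end{equation}
maps one in five integer vectors, and thus one in 25 integer matrices, to an integer one. Theorem~\ref{thm:count}(b) says that essentially only collisions of this kind remain as $\theta\to0$.

\section{PCA with Quantized Input and Output}\label{sec:loss}
We measure how far the input falls short of full entropy by
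\begin{equation}
 \Delta_p=[nN\log p-H(\Xp)]^+ .
\end{equation}
The samples need be neither independent nor Gaussian.

\begin{thm}\label{thm:loss}
Let $\E\log(1+\|\X\|)<\infty$. If $n\ne N-1$, then uniformly in $p\ge4$ and $1\le q\le\infty$,
\begin{multline}\label{eq:main}
 L(p,q)=\big[nN\log p-M\log\min\{q,p^2\}\big]^+\\+O(1+\Delta_p).
\end{multline}
If $n=N-1$, the same holds with the error term $O(\log\log p+\Delta_p)$. The upper bounds remain valid if $\W$ is replaced by an arbitrary orthogonal matrix depending on $\Xp$.
\end{thm}

\begin{IEEEproof}
Let $\Z=p\Xp$, $c=\sqrt{nN}$, and $R_m=c2^mp$. Let $m(Z)$ be the least integer $m\ge1$ with $\|Z\|\le R_m$, and put $S=m(\Z)$. Since $\|\Z\|\le cp(1+\|\X\|)$, we have $S\le1+\log(1+\|\X\|)$. Comparison with the distribution $2^{-m}$ gives $H(S)\le\E S=O(1)$. In particular, $H(\Z)$ is finite.

\emph{Upper bound.} Put $\bar q=\min\{q,p^2\}$ and
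\begin{equation}\label{eq:eps}
 \eps=cp/\bar q,
\end{equation}
so that $1/R_m\le\eps\le R_m$ for all $m$. If the values $Z$ and $Z'$, with rotation matrices $W$ and $W'$, produce the same output, then $\|W^TZ-W'^TZ'\|\le\eps$. They are thus $\eps$-congruent. Writing $\nu(Z)$ for the number of integer matrices $\eps$-congruent to $Z$, we obtain
\begin{equation}
 L(p,q)\le\E\log\nu(\Z).
\end{equation}
The weights
\begin{equation}
 Q(Z)=\frac{2^{-m(Z)}\nu(Z)}{|\PP(R_{m(Z)},\eps)|}
\end{equation}
sum to at most one. Gibbs' inequality $H(\Z)\le-\E\log Q(\Z)$ therefore gives
\begin{equation}
 \E\log\nu(\Z)\le\E S+\E\log|\PP(R_S,\eps)|-H(\Z).
\end{equation}
Since $R_S^D\eps^M\lesssim2^{DS}p^{nN}\bar q^{-M}$, Theorem~\ref{thm:count}(a) bounds $\log|\PP(R_S,\eps)|$ by
\begin{equation}
 nN\log p+[nN\log p-M\log\bar q]^++O(S),
\end{equation}
with an additional $\log\log p$ if $n=N-1$. This proves the upper bound, for which only the orthogonality of $\W$ was used.

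\emph{Lower bound.} As $\Yq$ is a function of $\Z$,
\begin{equation}\label{eq:lower}
 L(p,q)\ge nN\log p-\Delta_p-H(\Yq).
\end{equation}
Given $S$, the matrix $\Y$ lies in the set of Lemma~\ref{lem:dim}(a) with radius $c2^S$. For finite $q$, the output thus takes $O((2^Sq)^M)$ values, and $H(\Yq)\le M\log q+O(1)$. Together with $L\ge0$, this settles $q\le p^2$. If $q>p^2$ and $n\ge N-1$, the main term of~\eqref{eq:main} vanishes and there is nothing to prove.

It remains to show $H(\Y)\le2M\log p+O(1+\Delta_p)$ for $n\le N-2$. Let $I$ indicate the event that $\Z^T\Z$ has a repeated eigenvalue. The discriminant of the characteristic polynomial of $Z^TZ$ is a non-zero polynomial in $Z$, so it has $O(R_m^{nN-1})$ integer zeros of norm at most $R_m$. Conditioning on $(S,I)$ gives
\begin{equation}
 H(\Z)\le(nN-\Pr(I=1))\log p+O(1),
\end{equation}
that is, $\Pr(I=1)\log p\le\Delta_p+O(1)$.

The rows of $\Y$ are orthogonal with non-increasing norms, and $\Y^T\Y=\Z^T\Z/p^2$. If $I=0$, then $\Z^T\Z$ determines these rows up to their signs. This symmetric integer matrix has $M=\frac{n(n+1)}2$ free entries, each of size at most $R_S^2$. Given $(S,I)$, the matrix $\Y$ thus takes $O(R_S^{2M})$ values if $I=0$, and $O(R_S^{nN})$ values if $I=1$. Hence
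\begin{equation}
 H(\Y)\le\big(2M+nN\Pr(I=1)\big)\log p+O(1),
\end{equation}
as required.
\end{IEEEproof}

\begin{cor}\label{cor:rel}
Let $\X$ have a density, let $\E\log(1+\|\X\|)<\infty$, and let $q=q(p)$ with $p\to\infty$.
\begin{enumerate}
\item[(a)] If $\log q/\log p\to\beta\in[0,\infty]$, then
\begin{equation}\label{eq:rel}
 \frac{L(p,q)}{H(\Xp)}\to\Big[1-\min\{\beta,2\}\frac{M}{nN}\Big]^+ .
\end{equation}
\item[(b)] If $n\ge N$ and the differential entropy $h(\X)$ is finite, then~\eqref{eq:intro} holds. In particular, $L(p,q)$ stays bounded if and only if $\liminf q/p^{\beta^*}>0$, where
\begin{equation}
 \beta^*=\frac{nN}{M}=\frac{2n}{2n-N+1}\in(1,2).
\end{equation}
\end{enumerate}
\end{cor}
\begin{IEEEproof}
A random vector in $\RR^{nN}$ which has a density and whose integer part has finite entropy has information dimension $nN$~\cite{Renyi}. Thus $H(\Xp)\sim nN\log p$ and $\Delta_p=o(\log p)$, which gives (a). For (b), the fractional part of $p\X$ lies in the unit cube, so
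$h(\X)+nN\log p=h(p\X)\le H(\Xp)$.
Hence $\Delta_p=O(1)$. Since $2M>nN$, the main term in~\eqref{eq:main} does not change if $\min\{q,p^2\}$ is replaced by $q$.
\end{IEEEproof}

At $\beta=1$ the limit~\eqref{eq:rel} equals $\frac{N-1}{2n}$ for $n\ge N$ and $\frac{2N-n-1}{2N}$ for $n<N$, which are the two values in~\cite{GK}. From there it decreases linearly in $\beta$. For $n\ge N$ it reaches zero at $\beta^*$. For $n<N$ it stops at $\beta=2$, with the value $\frac{N-n-1}{N}$.

\section{PCA beyond the Threshold}\label{sec:limit}
We now determine the bounded remainder in the Gaussian model of~\cite{GK}. At this accuracy the signs of the eigenvectors matter. We call the PCA \emph{invariant} if $\Y$ is a function of the Gram matrix $\Xp^T\Xp$. Such rules exist, because matrices with the same Gram matrix differ by a rotation. For distinct eigenvalues one may, e.g., make the first non-zero entry in each row of $\Y$ positive.

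For $g\in\OQ$, the \emph{coincidence index} $\Sigma(g)$ is the index of $\ZZ^N\cap g^{-1}\ZZ^N$ in $\ZZ^N$ (cf.~\cite{BZ}). We put
\begin{equation}
 \zeta_N(n)=\sum_{g\in\OQ}\Sigma(g)^{-n}.
\end{equation}
Let $\Xi$ be a uniformly distributed $N\times n$ matrix of profinite integers, independent of $\X$. In other words, $\Xi$ is a compatible family of uniform residues modulo all $d\in\mathbb N$. If $dg$ is an integer matrix, let $\chi_g$ indicate the event $(dg)\Xi\equiv0\pmod d$. This event does not depend on the choice of $d$ and has probability $\Sigma(g)^{-n}$.

\begin{thm}\label{thm:limit}
Let $n\ge N$, let the columns of $\X$ be independent zero-mean Gaussian vectors with a common positive definite covariance matrix, and let $f$ be the density of $\X$. Let the PCA be invariant. If $p\to\infty$ and $q/p^{\beta^*}\to\infty$, then
\begin{equation}
 L(p,q)\to L_\infty=\E\log\sum_{g\in\OQ}\chi_g\frac{f(g\X)}{f(\X)},
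\end{equation}
and $L_\infty\le\log\zeta_N(n)<\infty$. If the covariance matrix is a multiple of the identity, then
\begin{equation}\label{eq:white}
 0\le L_\infty-\log(2^NN!)\le C_N2^{-n},
\end{equation}
where $C_N$ depends only on $N$.
\end{thm}

\begin{IEEEproof}
We first show that $\zeta_N(n)$ is finite. Let $F\subset\OQ$ be finite. The pairs $(Z,gZ)$ of integer matrices with $g\in F$, $\|Z\|\le R$, and $\mathrm{rank}\,Z=N$ are distinct. As $R\to\infty$, their number is asymptotic to $\sum_{g\in F}\Sigma(g)^{-n}$ times the volume of the ball of radius $R$. They belong to $\PP(R,1/R)$, for which $\theta\le1$. By Theorem~\ref{thm:count}(a), the sum is bounded independently of $F$.

We keep the notation from the proof of Theorem~\ref{thm:loss}. Since $1<\beta^*<2$, the number $\eps$ in~\eqref{eq:eps} tends to zero, and so does $R_m^D\eps^M$ for every fixed $m$. Let $\pi(Z)=\Pr(\Z=Z)$, and let $\mathcal F(Z)$ be the set of integer matrices producing the same output as $Z$. Then
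\begin{equation}
 L(p,q)=\E\log V_p,\qquad V_p=\sum_{Z'\in\mathcal F(\Z)}\frac{\pi(Z')}{\pi(\Z)}\ge1 .
\end{equation}
The sets $\mathcal F(Z)$ form a partition, so $\E V_p=\E|\mathcal F(\Z)|\le\E\nu(\Z)$. For some $c'>0$ we have $\pi(Z)\lesssim p^{-nN}\exp(-c'4^{m(Z)})$. Theorem~\ref{thm:count}(a) thus gives
\begin{equation}
 \E V_p\lesssim\sum_{m\ge1}2^{m(nN+D)}\exp(-c'4^m)\lesssim1
\end{equation}
for large $p$. Hence $\log V_p$ is uniformly integrable, and it suffices to show that $V_p$ converges in distribution to $V=\sum_g\chi_gf(g\X)/f(\X)$.

For finite $F\subset\OQ$, let $V_F$ be this sum restricted to $F$, and let
\begin{equation}
 V_{p,F}=\sum_{g\in F}\frac{\pi(g\Z)}{\pi(\Z)},
\end{equation}
where $\pi$ vanishes on non-integer matrices. Let $d$ be a common denominator for $F$. By convergence of Riemann sums, $(\Xp,\Z\bmod d)$ converges in distribution to $(\X,\Xi\bmod d)$. The residue $\Z\bmod d$ decides which $g\Z$ are integer matrices. Moreover, $p^{nN}\pi(Z)/f(Z/p)\to1$ uniformly over integer $Z$ with $Z/p$ in a bounded set. So $V_{p,F}$ converges in distribution to $V_F$.

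Now fix $m$ and $J$, and let $F\supseteq F_J$. Suppose that $\Z$ has rank $N$, that $S\le m$, and that $\Z$ is not the first member of an exceptional pair of Theorem~\ref{thm:count}(b) with $R=R_m$. Then every element of $\mathcal F(\Z)$ equals $g\Z$ for exactly one $g\in F$. Conversely, by invariance, every integer matrix $g\Z$ lies in $\mathcal F(\Z)$. Thus $V_p=V_{p,F}$. The rank condition holds with probability tending to one, and $\pi\lesssim p^{-nN}$. With Markov's inequality for $S$ we obtain
\begin{equation}
 \limsup_{p\to\infty}\Pr(V_p\ne V_{p,F})\lesssim\frac1m+2^{mnN-J}.
\end{equation}
Also, $\Pr(V\ne V_F)\le\sum_{g\notin F}\Sigma(g)^{-n}$. Choosing first $m$, then $J$, and then $F$ large proves the convergence.

Since $\E\{f(g\X)/f(\X)\}=1$, we have $\E V=\zeta_N(n)$, and Jensen's inequality gives $L_\infty\le\log\zeta_N(n)$. The matrices with $\Sigma(g)=1$ are the $2^NN!$ signed permutations, and all others have $\Sigma(g)\ge2$. Therefore
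\begin{equation}
 \zeta_N(n)\le2^NN!+2^{N-n}\zeta_N(N).
\end{equation}
For white data, $f(g\X)=f(\X)$ and so $V\ge2^NN!$. This proves~\eqref{eq:white}.
\end{IEEEproof}

For white data and many samples, the invariant PCA thus loses little more than the order and the signs of the $N$ input coordinates. Appendix~\ref{app:plane} evaluates $L_\infty$ for white data in the plane.

\section{Discussion}\label{sec:disc}
Our results do not contradict~\cite{GK}. There, the output is computed from all digits of the input, including those which the quantizer does not register. Here these digits are known to be zero, and the late digits of the output can be used to test whether a candidate rotation leads back to the lattice.

It was remarked in~\cite{GK} that the PCA has no advantage over other data-dependent rotations of a similar kind. For quantized data, the last sentence of Theorem~\ref{thm:loss} gives a statement about \emph{all} such rotations: up to the error terms, none loses more than the PCA. On the other hand, the bound $H(\Yq)\le M\log q+O(1)$ holds for every deterministic system whose output has the shape described in Lemma~\ref{lem:dim}(a) and no larger norm than its input. Under the hypotheses of Corollary~\ref{cor:rel}(b), no such decorrelating system improves on the PCA by more than $O(1)$ bits, however nonlinear it may be.

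Several questions remain. Our constants depend on $N$ and $n$, so the results do not cover dimensions which grow with the word length. The bounds are information-theoretic, and we have no efficient algorithm which recovers the data near $\beta^*$. For $n=N-1$, the bound~\eqref{eq:landau} shows that an error of order $\log\log p$ can occur, but we have not determined this term. Finally, we kept all principal components. If some are dropped, the inputs with a given output no longer form an orbit of the rotation group, and a different count is needed.

\section{Conclusion}
For fixed dimensions and quantized data of finite differential entropy and finite logarithmic moment, we determined the information loss of the PCA up to $O(1)$ bits, or $O(\log\log p)$ bits if $n=N-1$. For $n\ge N$, the relative loss $\frac{N-1}{2n}$ belongs to equal word lengths at the input and the output. Lengthening the output by the factor $\frac{2n}{2n-N+1}$ makes even the absolute loss bounded, and this factor cannot be lowered.

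\appendices
\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}
Let $G$ be the group of linear maps of $\RR^{2N}$ preserving $u^Tv$, and let $\Gamma$ be its subgroup of integer matrices. The group $G$ is unimodular. We identify $G/\Gamma$ with the set of lattices $h\ZZ^{2N}$, $h\in G$, and write $\mathrm{vol}$ both for a Haar measure on $G$ and for the invariant measure it induces on $G/\Gamma$.

\emph{Facts from reduction theory.} The determinant-one subgroup $G_0$ consists of the real points of a $\mathbb Q$-split semisimple group of type $D_N$. It has the Iwasawa decomposition $G_0=KAU$. Here $K$ consists of the Euclidean isometries in $G_0$, the elements of $A$ are
\begin{equation}
 a=\mathrm{diag}(y_1,\dots,y_N,y_1^{-1},\dots,y_N^{-1}),\quad y_i>0,
\end{equation}
and $U$ is the unipotent group with the roots $y_i/y_l$ and $y_iy_l$, $i<l$. In the coordinates $h=oa\eta$, the Haar measure has the product of these roots as its density~\cite[Prop.~8.43]{Knapp}, i.e., it is
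\begin{equation}\label{eq:haar}
 do\,d\eta\prod_{i=1}^Ny_i^{2(N-i)}\frac{dy_i}{y_i}.
\end{equation}

The theorem of Borel and Harish-Chandra on Siegel sets~\cite[\S\S12, 13, 15]{Borel} provides a number $t>0$, a compact set $\omega\subset U$, and a finite set $\mathcal E\subset G_0$ of rational matrices with the following property. Every element of $G_0$ lies in a coset $oa\eta e\Gamma$ with $o\in K$, $\eta\in\omega$, $e\in\mathcal E$, and
\begin{equation}\label{eq:siegel}
 y_i\le ty_{i+1}\quad(i<N),\qquad y_{N-1}y_N\le t .
\end{equation}
The same is true for every element of $G$, because exchanging $u_N$ and $v_N$ is an element of $\Gamma$ with determinant $-1$.

\emph{Proof of (a).} Under~\eqref{eq:siegel} all roots of $U$ are bounded above, so $a\eta a^{-1}$ stays in a compact subset of $U$. There is also an integer $d$ with $d\ZZ^{2N}\subseteq e\ZZ^{2N}\subseteq d^{-1}\ZZ^{2N}$ for all $e\in\mathcal E$. Hence the lattice
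\begin{equation}
 \Lambda=o(a\eta a^{-1})\,ae\ZZ^{2N}
\end{equation}
has, up to bounded factors, the same successive minima as the rectangular lattice $a\ZZ^{2N}$. For the same reason, it has no more points in a ball about the origin than $a\ZZ^{2N}$ has in a ball which is larger by a bounded factor.

Put $z_i=y_i$ for $i<N$ and $z_N=\min\{y_N,1/y_N\}$. By~\eqref{eq:siegel}, $z_1\lesssim\dots\lesssim z_N\le1$. If $\Lambda$ has type $j$, it follows that
\begin{equation}\label{eq:minima}
 z_i\asymp\lambda_i(\Lambda)\asymp2^{-j_i},\qquad i=1,\dots,N.
\end{equation}
For $\rho=2^r\ge1$, the number of points of $\Lambda$ of norm at most $5\rho$ is therefore at most a constant times
\begin{equation}
 \prod_{i=1}^N\Big(1+\frac{\rho}{z_i}\Big)(1+\rho z_i)\lesssim\prod_{i=1}^N\max\{\rho2^{j_i},\rho^2\}.
\end{equation}
This is the bound in (a).

\emph{Proof of (b).} By~\eqref{eq:minima}, the type confines each $\log y_i$ with $i<N$ to an interval of bounded length around $-j_i$. It confines $\log y_N$ to two such intervals around $\pm j_N$. Since $y_N$ has exponent zero in~\eqref{eq:haar},
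\begin{equation}\label{eq:cusp}
 \mathrm{vol}\{\Lambda\in G/\Gamma\text{ of type }j\}\lesssim2^{-\sum_i2(N-i)j_i}.
\end{equation}
We transfer this bound to the lattices $\Lambda_g$ by thickening.

Let $P\subset G$ be the stabilizer of the subspace $V_0=\{v=0\}$. Its elements are block upper triangular, and conjugation by $a_\tau$ multiplies the off-diagonal block by $\tau^{-2}$. So there is a compact neighborhood $\Omega$ of the identity in $P$ such that $a_\tau ha_\tau^{-1}$ and its inverse have operator norm at most $2$ for all $h\in\Omega$ and $\tau\ge1$.

On an $N$-dimensional subspace on which $u^Tv$ vanishes we have $\|x\|=\|x'\|$. Such a subspace is thus the graph $\{x'=gx\}=\kappa_g^{-1}V_0$ of a unique $g\in O_N(\RR)$. Applying this to the preimage of $V_0$, we see that every element of $G$ can be written uniquely, and continuously, as $h\kappa_g$ with $h\in P$. The $\kappa_g$ form a compact subgroup $K_1$, and $G$ is unimodular. The Haar measure of $G$ is therefore the product of a left Haar measure on $P$ and of $\mu$~\cite[Thm.~8.32]{Knapp}.

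Let $\mathcal B_j$ be the set of $g$ for which $\Lambda_g$ has type $j$. The set $\{h\kappa_g:h\in\Omega,\ g\in\mathcal B_j\}$ has Haar measure $\asymp\mu(\mathcal B_j)$. It lies in the fixed compact set $\Omega K_1$, on which the projection to $G/\Gamma$ is boundedly many-to-one. Its image thus has volume $\gtrsim\mu(\mathcal B_j)$, and so does the translate of this image by $a_\tau$. That translate consists of the lattices
\begin{equation}
 a_\tau h\kappa_g\ZZ^{2N}=(a_\tau ha_\tau^{-1})\Lambda_g,
\end{equation}
whose types differ from $j$ by at most one in each coordinate. Summing~\eqref{eq:cusp} over these at most $3^N$ types proves (b).\hfill$\blacksquare$

\section{Example: The Remaining Loss in the Plane}\label{app:plane}
Let $N=2$, $n\ge2$, and let the data be white Gaussian. We identify $\ZZ^2$ with the Gaussian integers and factor each prime $\ell\equiv1\pmod4$ as $\ell=\omega_\ell\bar\omega_\ell$. Every element of $O_2(\mathbb Q)$ is, in a unique way, a multiplication by a finite product $\prod_\ell(\omega_\ell/\bar\omega_\ell)^{e_\ell}$ with $e_\ell\in\ZZ$, followed by one of the eight signed permutations.

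Let $a_\ell$ and $b_\ell$ be the exponents of the highest powers of $\omega_\ell$ and $\bar\omega_\ell$ which divide all columns of $\Xi$. By the Chinese remainder theorem these exponents are independent, with $\Pr(a_\ell\ge s)=\Pr(b_\ell\ge s)=\ell^{-ns}$. We have $\chi_g=1$ if and only if $-a_\ell\le e_\ell\le b_\ell$ for all $\ell$. Hence $\sum_g\chi_g=8\prod_\ell(1+a_\ell+b_\ell)$, and Theorem~\ref{thm:limit} gives
\begin{equation}
 L_\infty=3+\sum_{\ell}(1-\ell^{-n})^2\sum_{s\ge1}\frac{(s+1)\log(s+1)}{\ell^{ns}} .
\end{equation}
For $n=2$ this is about $3.11$ bits. For real-valued data, the same system loses a quarter of an infinite amount of information.

\begin{thebibliography}{99}
\bibitem{GK} B.~C. Geiger and G.~Kubin, ``Relative information loss in the PCA,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2012, arXiv:1204.0429.
\bibitem{Renyi} A.~R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, pp. 193--215, 1959.
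\bibitem{GK2} B.~C. Geiger and G.~Kubin, ``Information measures for deterministic input-output systems,'' 2013, arXiv:1303.6409.
\bibitem{Talwar} S.~Talwar, M.~Viberg, and A.~Paulraj, ``Blind separation of synchronous co-channel digital signals using an antenna array, Part I: Algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~44, pp. 1184--1197, 1996.
\bibitem{GZ} D.~Gamarnik and I.~Zadik, ``High dimensional linear regression using lattice basis reduction,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{GILP} A.~Greenleaf, A.~Iosevich, B.~Liu, and E.~Palsson, ``A group-theoretic viewpoint on Erd\H{o}s--Falconer problems and the Mattila integral,'' \emph{Rev. Mat. Iberoam.}, vol.~31, pp. 799--810, 2015.
\bibitem{BD} J.~Bourgain and C.~Demeter, ``Three applications of the Siegel mass formula,'' 2018, arXiv:1811.12828.
\bibitem{FMT} J.~Franke, Yu.~I. Manin, and Y.~Tschinkel, ``Rational points of bounded height on Fano varieties,'' \emph{Invent. Math.}, vol.~95, pp. 421--435, 1989.
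\bibitem{EMM} A.~Eskin, G.~Margulis, and S.~Mozes, ``Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture,'' \emph{Ann. of Math.}, vol. 147, pp. 93--141, 1998.
\bibitem{KMe} D.~Kleinbock and K.~Merrill, ``Rational approximation on spheres,'' \emph{Israel J. Math.}, vol. 209, pp. 293--322, 2015.
\bibitem{KM} D.~Kleinbock and G.~Margulis, ``Bounded orbits of nonquasiunipotent flows on homogeneous spaces,'' \emph{Amer. Math. Soc. Transl. Ser.~2}, vol. 171, pp. 141--172, 1996.
\bibitem{Borel} A.~Borel, \emph{Introduction aux groupes arithm\'etiques}. Paris: Hermann, 1969.
\bibitem{Landau} E.~Landau, ``\"Uber die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate,'' \emph{Arch. Math. Phys.}, vol.~13, pp. 305--312, 1908.
\bibitem{BZ} M.~Baake and P.~Zeiner, ``Geometric enumeration problems for lattices and embedded $\mathbb Z$-modules,'' 2017, arXiv:1709.07317.
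\bibitem{Knapp} A.~W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd~ed. Boston: Birkh\"auser, 2002.
\end{thebibliography}

\end{document}
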